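# Independent Learning in General-Sum Constrained Markov Games: The Optimal Exponent Is $k+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, independent learners reach an $\epsilon$-correlated equilibrium of any Markov game in $\tilde O(\epsilon^{-2})$ episodes, with logarithmic dependence on the number $m$ of players. With coupled constraints, independent learning has mostly been studied in potential games whose costs are common to all players. We determine what constraints cost when both restrictions are dropped. For general-sum games with $k$ shared or player-specific constraints, we give an independent algorithm that learns an exactly feasible $\epsilon$-correlated equilibrium in $\tilde O(\epsilon^{-(k+1)})$ episodes under a Slater-type condition. The dependence on $m$ remains logarithmic. We prove that the exponent $k+1$ is optimal for every $k\ge1$ among algorithms that are polynomial in the other parameters, even centralized ones, and even for coarse correlated equilibria. When the number of constraints is proportional to $m$, constant accuracy requires $2^{\Omega(m)}$ episodes, even in potential games.

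## 1 INTRODUCTION

Agents in multi-agent reinforcement learning often have budgets or safety requirements whose satisfaction depends on what the other agents do. Constrained Markov games (Altman and Shwartz, 2000) model this situation. The joint action space grows exponentially with the number of players, so a useful learning algorithm cannot enumerate it. Ideally, each agent learns *independently*, without seeing the actions or rewards of the others.

Jordan, Barakat and He (2024) gave such an algorithm for constrained Markov potential games (CMPGs) with a common cost. It finds an $\epsilon$-Nash equilibrium from $\tilde O(\epsilon^{-7})$ samples. They asked whether one can go beyond potential games, whether costs may differ between players, and whether constraints must increase the sample complexity.

Beyond potential games, learning a Nash equilibrium takes exponentially many samples even without constraints (Rubinstein, 2016). The appropriate targets are correlated equilibria (CE) and coarse correlated equilibria (CCE). In unconstrained games, V-learning finds these independently at the rate $\tilde O(\epsilon^{-2})$ (Jin et al., 2021; Song et al., 2022). We therefore ask:

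> *When can equilibria of **general-sum constrained** Markov games be learned without exponential dependence on the number of players, and at what rate?*

The answer depends on the number $k$ of constraints. We prove three results.

- **An independent algorithm** (Theorem 1). It learns an exactly feasible constrained $\epsilon$-CE in $\tilde O(\epsilon^{-(k+1)})$ episodes. It needs no potential function, feasible initial policy or distribution mismatch bound.
- **A matching lower bound** (Theorem 2, our main result). For every $k$, no algorithm that is polynomial in the other parameters has a smaller exponent. The first constraint leaves the exponent unchanged, and each further constraint costs a factor $1/\epsilon$.
- **Exponential lower bounds** (Theorem 3). With $\Theta(m)$ constraints, $2^{\Omega(m)}$ episodes are necessary. This holds for potential games with player-specific costs, and for CE of general-sum games with common costs.

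**Table 1.** Dependence on $\epsilon$ of episode bounds that are polynomial in $m$. The CMPG rows concern a stronger solution concept in a smaller class of games.

| Game | Constraints | Solution | Episodes |
|---|---|---|---|
| general-sum | none | CE | $\tilde O(\epsilon^{-2})$, independent (Song et al., 2022) |
| potential | common | Nash | $\tilde O(\epsilon^{-5})$, turn-based (Alatur et al., 2023) |
| potential | common | Nash | $\tilde O(\epsilon^{-7})$, independent (Jordan et al., 2024) |
| general-sum | any $k$ | CE | $\tilde O(\epsilon^{-(k+1)})$, independent (**this work**) |
| general-sum | $k$ player-specific | CCE | at least $\epsilon^{-(k+1)+o(1)}$ (**this work**) |

**Related Works.** Two lines of research are closest to ours.

**Constrained Markov Games.** Alatur et al. (2023) introduced CMPGs. Jordan and Kamgarpour (2025) study static potential games with shared constraints and exact gradients. For general-sum normal-form games, Bernasconi et al. (2023) prove that constrained CE exist under strict feasibility, and Bernasconi et al. (2025) prove that computing one is PPAD-complete. Our lower bounds are unconditional and hold with unlimited computation.

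Chen, Ma and Zhou (2022) introduced CE for constrained Markov games. They combine dual updates with V-learning and state an $O(\epsilon^{-4})$ bound for a duality-gap criterion. We share their use of V-learning on Lagrangian rewards. By Theorem 2, for $k\ge4$ no bound of that order and polynomial in $m$ can hold for the equilibria of Definition 1.

**Query Complexity of Fixed Points.** Our search adapts the bisection methods of Hirsch et al. (1989) and Chen and Deng (2008). For one agent and one constraint, mixing policies at a critical multiplier goes back to Beutler and Ross (1985). Like Babichenko (2016), we derive equilibrium lower bounds from fixed-point lower bounds, here those of Chen and Teng (2007) and Rubinstein (2016). We also borrow averaging over shifted grids (Chen, Deng and Teng, 2009) and hiding a bit in a parity (Anshu et al., 2017). The new step uses a single constraint to force a *correlated* policy to concentrate near one point, at resolution $\epsilon^{1-o(1)}$.

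## 2 PRELIMINARIES

A finite-horizon constrained Markov game consists of:

- $m$ players with action sets $\mathcal A_i$ of size at most $A$;
- $S$ states, a fixed initial state, a horizon $H$, and transition kernels $P_h(\cdot\mid s,a)$, where $a$ is the joint action;
- rewards $r_{i,h}(s,a)\in[0,1]$, which the players maximize;
- $k\ge1$ costs $c_{j,h}(s,a)\in[0,1]$ with thresholds $\alpha_j\in[0,H]$;
- for each player $i$, the set $J_i\subseteq[k]$ of constraints that bind that player.

Constraints are *shared* if $J_i=[k]$ for all $i$, as in CMPGs. They are *player-specific* if the sets $J_i$ are disjoint, as in Altman and Shwartz (2000).

**Policies and Value Functions.** We follow Song et al. (2022). A *correlated policy* $\pi$ draws a random seed and recommends joint actions as a function of the seed and the history. For a reward or cost $u$, let $V_u(\pi)=\mathbb E_\pi\sum_{h=1}^H u_h(s_h,a_h)$.

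A *deviation* $\psi$ of player $i$ chooses an action as a function of the history, the player's current recommendation and private randomness. It is *coarse* if it ignores the recommendation. The resulting policy is denoted by $\psi\diamond\pi$. For fixed $\psi$, the value $V_u(\psi\diamond\pi)$ is linear under mixtures of policies $\pi$.

**Definition 1.** A policy $\pi$ is a *constrained $\epsilon$-CE* if $V_{c_j}(\pi)\le\alpha_j$ for all $j$ and, for each player $i$ and deviation $\psi$,
$$V_{c_j}(\psi\diamond\pi)\le\alpha_j\ \text{ for all } j\in J_i\quad\Longrightarrow\quad V_{r_i}(\psi\diamond\pi)\le V_{r_i}(\pi)+\epsilon .$$
Restricting to coarse deviations defines a *constrained $\epsilon$-CCE*.

**Independent Learning Protocol.** Each player observes the states, its own actions and rewards, and the $k$ realized costs. As in Jordan et al. (2024), costs are public signals, and the players run the same algorithm with access to shared randomness. They know the thresholds and the size parameters. They exchange no messages and do not take turns.

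## 3 INDEPENDENT ALGORITHM FOR CONSTRAINED MARKOV GAMES

For $\lambda\in\mathbb R_+^k$, the *Lagrangian game* is the unconstrained game with rewards $r_i-\sum_{j\in J_i}\lambda_jc_j$.

A natural approach is to update $\lambda$ by dual ascent and average the equilibria of the successive Lagrangian games. The difficulty is that a deviation can be feasible against the average while incurring its costs exactly when $\lambda$ is large. The Lagrangian inequalities then do not bound its gain. Mannor et al. (2009) identified this obstruction in online learning.

We instead look for equilibria at *nearly equal* multipliers whose mixture satisfies complementary slackness. Let $\zeta$ be the slack in Assumption 1 below, and set
$$\Lambda=3H/\zeta,\qquad \beta=\epsilon/(8k\Lambda).$$
Let $N$ be the least integer such that $N\ge4kH\Lambda/\epsilon$ and $N+2$ is a power of two. For an integer point $v\in[-1,N+1]^k$, let $[v]$ be its projection onto $[0,N]^k$, and put $\lambda^v=\Lambda[v]/N$.

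A **phase at $v$** has two steps.

1. Each player runs V-learning to accuracy $\epsilon/(4+4k\Lambda)$ with the reward
$$\frac{r_i+\sum_{j\in J_i}\lambda^v_j(1-c_j)}{1+k\Lambda}\in[0,1].$$
Let $\pi^v$ be the output.
2. The players execute $\pi^v$ to obtain an empirical mean $\hat V_c(\pi^v)\in[0,H]^k$ that is accurate to $\beta$ in each coordinate. They set
$$g(v)=\hat V_c(\pi^v)-\alpha+\beta\mathbf 1,\qquad G(v)=g(v)-2H(v-[v]).$$

Extend $G$ piecewise linearly over the standard (Kuhn) triangulation of the integer grid.

> **Algorithm 1: iBisect** (run by every player)
>
> 1. Set $\mathcal C=[-1,N+1]^k$.
> 2. While $\mathcal C$ has side length greater than one:
>    - Split $\mathcal C$ into $2^k$ equal cubes. Run a phase at every unvisited integer point of their boundaries.
>    - If $G$ has a zero on these boundaries, go to step 4 with this zero.
>    - Replace $\mathcal C$ by the first subcube on which $G$ has nonzero Brouwer degree.
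> 3. Choose a zero of $G$ in the unit cube $\mathcal C$.
> 4. Write the zero as a convex combination $\sum_v q_vv$ of the vertices of the smallest simplex containing it. Output the mixture $\sum_v q_v\pi^v$.

The degree is determined by the boundary values of $G$, and ties are broken by a fixed rule. All players see the same costs, so they compute the same $G$ and visit the same points. They execute the output using the shared seed.

## 4 SAMPLE COMPLEXITY AND LOWER BOUNDS

We assume that each constraint can be repaired by some player whom it binds.

**Assumption 1.** There is a known $\zeta\in(0,1]$ with the following property. For every policy $\pi$ and every $j\in[k]$, some player $i$ with $j\in J_i$ has a coarse deviation $\psi$ such that
$$V_{c_j}(\psi\diamond\pi)\le\alpha_j-\zeta,\qquad V_{c_l}(\psi\diamond\pi)\le\max\{\alpha_l,V_{c_l}(\pi)\}\quad\text{for all } l\in J_i .$$

This is weaker than the usual strong Slater condition, under which every player can always satisfy all of its constraints strictly. The players need not know the repairing deviation.

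**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs a constrained $\epsilon$-CE after*
$$\tilde O\Big(H^4SA^2\Big(\frac{CkH^2}{\zeta\epsilon}\Big)^{k+1}\Big)$$
*episodes. Here $C$ is an absolute constant and $\tilde O$ hides powers of $\log(mSAHk/(\zeta\epsilon\delta))$. For a constrained $\epsilon$-CCE, the factor $H^4SA^2$ improves to $H^3SA$.*

*Proof idea.* A zero of $G$ encodes complementary slackness. Bisection finds one in $\tilde O(\epsilon^{-(k-1)})$ phases, and each phase takes $\tilde O(\epsilon^{-2})$ episodes. See Appendix A.1.

In particular, one shared constraint can be handled in $\tilde O(\epsilon^{-2})$ episodes. This is optimal, since even a two-armed bandit requires $\Omega(\epsilon^{-2})$ samples. The next theorem shows optimality for all larger $k$.

**Theorem 2.** *Fix $k\ge2$. There is a constant $C_k$ such that, for every sufficiently small $\epsilon$, there is a family of games with $k$ player-specific constraints that satisfy Assumption 1 and have*
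$$H=2,\qquad \zeta=\tfrac1{12},\qquad m,S\le C_k\log(1/\epsilon),\qquad A\le2^{C_k\sqrt{\log(1/\epsilon)}} .$$
*Any algorithm that returns a constrained $\epsilon$-CCE with probability at least $2/3$ on every game of this family needs at least*
$$\epsilon^{-(k+1)}\,2^{-C_k\sqrt{\log(1/\epsilon)}}$$
*episodes. This holds even if the algorithm is centralized, knows all rewards and costs, and may output a policy that violates the constraints by $\epsilon$.*

Since $m,S,A=\epsilon^{-o(1)}$, no bound $\mathrm{poly}(m,S,A,H,1/\zeta)\,\epsilon^{-e}$ with $e<k+1$ is possible, even if the polynomial depends on $k$.

*Proof idea.* For each constraint, one player trades budget at a random price set by another. Equilibrium forces the price to be almost uncorrelated with a prescribed family of statistics. Other players can then use the price in place of its mean $x_j$, and a chain of small location games writes $x_j$ into the joint action to precision $\epsilon^{1-o(1)}$.

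Further players evaluate a hidden discrete Brouwer function at $x$ and feed its value into the costs. Every equilibrium then reveals a zero of this function. Finding a zero takes about $\epsilon^{-(k-1)}$ evaluations, and each evaluation takes about $\epsilon^{-2}$ episodes. See Appendices A.2 and A.3.

**Theorem 3.** *There are absolute constants $\epsilon_0,A_0$ such that each of the following tasks needs $2^{\Omega(m)}$ episodes for success probability $2/3$. This holds for centralized algorithms, on games with $H=S=1$, $A\le A_0$ and $\zeta=1/24$.*

*(a) Finding a constrained $\epsilon_0$-CCE with at most one player-specific constraint per player.*

*(b) Finding a constrained $\epsilon_0$-CCE of a potential game with at most two player-specific constraints per player.*

*(c) Finding a constrained $\epsilon_0$-CE with $m/2$ shared constraints.*

The proof is in Appendix A.4.

## 5 CONCLUSION

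The optimal exponent for learning correlated equilibria of many-player Markov games with $k$ constraints is $k+1$, and independent learners attain it. When each agent has its own coupled constraint, exponential dependence on the number of agents is unavoidable.

Several questions remain. Theorem 2 uses player-specific constraints, so we have not determined the exponent for the subclass with $k\ge2$ constraints that are all shared. Our algorithm guarantees feasibility of its output, but not of the policies played during learning. It also relies on public costs. If each cost is seen only by its owner, the owner must broadcast one number per phase.

---

# Supplementary Materials

## A PROOFS FOR SECTION 4

**Notation.** Write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\operatorname{sign}(0)=0$. The external results we use are stated as Facts 1–3 in Appendix B.

### A.1 Proof of Theorem 1

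**Step 1: The search finds a zero.** We have $\|g\|_\infty\le H+\beta<2H$. Hence $G_j>0$ on the face $v_j=-1$ and $G_j<0$ on the face $v_j=N+1$. Let $v^0$ be the center of the initial cube. The linear homotopy from $G$ to $v\mapsto v^0-v$ has no zero on the boundary, so the initial degree is $(-1)^k$.

If $G$ has no zero on the boundaries of the subcubes, their degrees sum to the degree on $\mathcal C$, so one of them is nonzero. A cube with nonzero degree contains a zero. Thus the algorithm is well defined, whatever the phases return.

In each round, the visited points lie on $3k$ hyperplanes. The number of phases is therefore at most
$$K_0=3k(N+3)^{k-1}\log_2(N+2).$$

**Step 2: Counting episodes.** Allow failure probability $\delta/(2K_0)$ in each step of each phase. The accuracies required in both steps are $\Omega(H/N)$. By Fact 1 and Hoeffding's inequality, a phase takes $\tilde O(H^4SA^2N^2)$ episodes for CE and $\tilde O(H^3SAN^2)$ for CCE, up to factors polynomial in $k$. Since $N=O(kH^2/(\zeta\epsilon))$, multiplying by $K_0$ gives the stated bound. From now on, assume that no step fails.

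**Step 3: The output is an equilibrium.** Let $\pi=\sum_vq_v\pi^v$ and $\bar g=\sum_vq_vg(v)$. Let $\lambda$ be the multiplier at any one vertex in this sum. Since the chosen point is a zero of $G$,
$$\bar g=2H\sum_vq_v(v-[v]).$$
All these vertices lie in one unit cube, so
$$\bar g_j<0\ \Rightarrow\ \lambda_j=0,\qquad \bar g_j>0\ \Rightarrow\ \lambda_j=\Lambda. \tag{1}$$
The accuracy of the cost estimates gives
$$\bar g_j-2\beta\le V_{c_j}(\pi)-\alpha_j\le\bar g_j. \tag{2}$$

Each $\pi^v$ is an $\epsilon/4$-equilibrium of the Lagrangian game at $\lambda^v$. Replacing $\lambda^v$ by $\lambda$ changes the gain of a deviation by at most $kH\Lambda/N\le\epsilon/4$. Averaging over $v$, we obtain for every player $i$ and deviation $\psi$ (coarse in the CCE case)
$$V_{r_i}(\psi\diamond\pi)-V_{r_i}(\pi)+\sum_{l\in J_i}\lambda_l\big(V_{c_l}(\pi)-V_{c_l}(\psi\diamond\pi)\big)\le\epsilon/2. \tag{3}$$

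By (1) and (2), $V_{c_l}(\pi)\ge\alpha_l-2\beta$ whenever $\lambda_l>0$. So the $l$-th summand in (3) is at least $-2\beta\Lambda=-\epsilon/(4k)$ whenever $V_{c_l}(\psi\diamond\pi)\le\max\{\alpha_l,V_{c_l}(\pi)\}$. In particular, every feasible deviation gains at most $3\epsilon/4$.

It remains to prove feasibility. Fix $j$ and apply (3) to the deviation of Assumption 1. Its $j$-th summand is at least $\zeta\lambda_j-2\beta\Lambda$. Hence
$$\zeta\lambda_j\le H+3\epsilon/4<\zeta\Lambda .$$
Now (1) gives $\bar g_j\le0$, and (2) gives $V_{c_j}(\pi)\le\alpha_j$. ∎

### A.2 One Constraint Forces Concentration

In the remaining proofs, rewards and costs lie in $[-3,3]$ and thresholds are zero. Applying $u\mapsto(u+3)/6$ at each step restores the conventions of Section 2 and divides $\epsilon$ and $\zeta$ by six. Only actions at the first step matter. A policy is thus a distribution over joint actions, and a coarse deviation is an independent mixed action.

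Fix an integer $L\ge1$ and an even integer $B\ge2$. Put $\eta_\ell=B^{-\ell}$ and $Q=2B+1$. For $y\in\eta_\ell\mathbb Z$ and $z\in\mathbb Z_Q$, let $\rho_\ell(y,z)$ be the unique point $i\eta_\ell$, with $i\in\mathbb Z$, such that
$$i\equiv z\pmod Q,\qquad |i\eta_\ell-y|\le\eta_{\ell-1}.$$
We use a variant of Hotelling's location game,
$$u(y,y';p)=\operatorname{sign}(y-y')\Big(p-\frac{y+y'}2\Big).$$
This function is antisymmetric in $(y,y')$. It is nonnegative when $y$ is at least as close to $p$ as $y'$ is.

A **block** consists of the following $2L+2$ players.

- A *price setter* chooses $p\in\{0,1\}$.
- For each $\ell\in[L]$, two *locators* choose $z_\ell,z'_\ell\in\mathbb Z_Q$. Starting from $y_0=1/2$, define
$$y_\ell=\rho_\ell(y_{\ell-1},z_\ell),\qquad y'_\ell=\rho_\ell(y_{\ell-1},z'_\ell).$$
Their rewards are $u(y_\ell,y'_\ell;p)$ and $u(y'_\ell,y_\ell;p)$, respectively.
- A *trader* chooses a *test*, which is a function of the locators' actions. The tests are the constants $\pm1$ and, for $\ell\in[L]$ and $z\in\mathbb Z_Q$,
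$$\pm\operatorname{sign}\big(\rho_\ell(y_{\ell-1},z)-y_\ell\big),\qquad \pm\operatorname{sign}\big(\rho_\ell(y_{\ell-1},z)-y'_\ell\big).$$

Let $W$ be the realized value of the chosen test. The trader receives $Wp$ and the price setter receives $-Wp$. The block has one constraint, which binds only the trader:
$$\mathbb E[W+F/2]\le0 .$$
The *input* $F\in[-1,1]$ can be any function of the actions of players other than this trader, inside or outside the block.

The test $-1$ always gives slack at least $1/2$, so Assumption 1 holds, with $\zeta=1/12$ after rescaling. All locations lie within distance $2$ of $1/2$, so all rewards lie in $[-5/2,5/2]$.

In the next two lemmas, fix a constrained $\epsilon$-CCE, allowing it to violate the constraint by $\epsilon$. Write $x=\mathbb Ep$ and $\bar F=\mathbb EF$.

**Lemma 1.** *Every test $\tau$ satisfies $|\mathbb E[\tau\,(p-x)]|\le12\epsilon$. Moreover,*
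$$(1-x)\bar F_++x\bar F_-\le6\epsilon. \tag{4}$$

The first conclusion is a multiaccuracy property in the sense of Hébert-Johnson et al. (2018).

*Proof.* Approximate feasibility gives $\mathbb EW\le-\bar F/2+\epsilon$. The price setter can deviate to $0$ or to $1$, so
$$\mathbb E[Wp]\le\min\{0,\mathbb EW\}+\epsilon\le-\bar F_+/2+2\epsilon .$$

Let $\kappa=-\mathbb E\tau/4-\bar F/2$, and note that $|\kappa|\le3/4$. Consider the trader's deviation that plays $\tau$ with probability $1/4$ and the constants $\pm1$ with probabilities $3/8\pm\kappa/2$. Its expected cost is exactly zero, so it is feasible. Its expected reward is
$$\tfrac14\mathbb E[\tau p]+\kappa x=\tfrac14\mathbb E[\tau(p-x)]-x\bar F/2 .$$
This is at most $\mathbb E[Wp]+\epsilon$. Therefore
$$\tfrac14\mathbb E[\tau(p-x)]+\tfrac12\big((1-x)\bar F_++x\bar F_-\big)\le3\epsilon .$$
The second term is nonnegative and $-\tau$ is also a test. Both claims follow. ∎

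**Lemma 2.** *We have $\mathbb E|y_L-x|\le B^{-L}/2+3\cdot20^L\epsilon$.*

*Proof.* Let $E_\ell=(|y_\ell-x|-\eta_\ell/2)_+$, so that $E_0=0$. Fix $\ell\ge1$. Let $y^*$ be a point of $\eta_\ell\mathbb Z$ nearest to $x$, and let $z^*$ be the residue of $y^*/\eta_\ell$ modulo $Q$. Both are deterministic. Put $y^\circ=\rho_\ell(y_{\ell-1},z^*)$.

Either locator at level $\ell$ can deviate to $z^*$, and their rewards under the policy sum to zero. Hence
$$\mathbb E\big[u(y^\circ,y_\ell;p)+u(y^\circ,y'_\ell;p)\big]\le2\epsilon .$$
In each term, the coefficient of $p$ is a test. By Lemma 1, replacing $p$ by $x$ gives
$$\mathbb EU\le26\epsilon,\qquad\text{where } U:=u(y^\circ,y_\ell;x)+u(y^\circ,y'_\ell;x).$$
We claim that, for every joint action,
$$U\ge E_\ell/2-10E_{\ell-1}. \tag{5}$$

*Case 1: $|y^*-y_{\ell-1}|\le\eta_{\ell-1}$.* Then $y^\circ=y^*$, so both terms of $U$ are nonnegative. If $y_\ell=y^*$, then $E_\ell=0$. Otherwise,
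$$u(y^*,y_\ell;x)=\Big|x-\frac{y^*+y_\ell}2\Big|\ge\frac{|y_\ell-x|-\eta_\ell/2}2 .$$
In both situations $U\ge E_\ell/2$.

*Case 2: $|y^*-y_{\ell-1}|>\eta_{\ell-1}$.* Both points lie in $\eta_\ell\mathbb Z$, so their distance is at least $\eta_{\ell-1}+\eta_\ell$. Thus $|x-y_{\ell-1}|\ge\eta_{\ell-1}$, and $E_{\ell-1}\ge\eta_{\ell-1}/2$. Each of $y^\circ,y_\ell,y'_\ell$ is then within distance
$$E_{\ell-1}+\tfrac32\eta_{\ell-1}\le4E_{\ell-1}$$
of $x$. Hence $U\ge-8E_{\ell-1}$ and $E_\ell\le4E_{\ell-1}$, which gives (5).

Taking expectations in (5) yields $\mathbb EE_\ell\le20\,\mathbb EE_{\ell-1}+52\epsilon$. Therefore $\mathbb EE_L\le52\epsilon(20^L-1)/19\le3\cdot20^L\epsilon$. ∎

Each level refines the grid by a factor $B$ but amplifies the error only by a constant factor. This is what allows the exact exponent in Theorem 2.

### A.3 Proof of Theorem 2

Fix $k\ge2$ and let $\epsilon$ be sufficiently small. Set
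$$L=\big\lceil\sqrt{\log_2(1/\epsilon)}\big\rceil,\qquad B=2^L,\qquad M=4k^2,\qquad d=2k,$$
$$t=\lceil\log_2(12d\,\epsilon^{-k})\rceil,\qquad R=Mdt,\qquad \gamma=8kR^2\epsilon,$$
$$n=\big\lfloor(768k^2MR\,20^L\epsilon)^{-1}\big\rfloor .$$
Let $f:[n]^k\to\{0,\pm e_1,\dots,\pm e_k\}$ be bounded and direction-preserving, as in Fact 2.

**Encoding $f$.** Fix an injective encoding of the $2k+1$ possible values by strings of $d$ signs. Let $\mathrm{dec}$ be its inverse, extended by $0$ on unused strings. Independently for each $v\in[n]^k$ and $b\in[d]$, draw *shares* $\theta_{v,b,1},\dots,\theta_{v,b,t}\in\{\pm1\}$ uniformly, conditioned on their product being the $b$-th sign in the encoding of $f(v)$.

**The game.** Take $k$ blocks. Let $Y\in\mathbb R^k$ collect their final locations $y_L$, and let $x\in[0,1]^k$ collect their mean prices. For a *shift* $q\in\{0,\dots,M-1\}$ and $y\in\mathbb R^k$, define $v^q(y)\in[n]^k$ by clipping each coordinate
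$$\lfloor3ny_j-n+q/M\rfloor$$
to $[1,n]$.

Add $R$ unconstrained *guessers*, indexed by $o=(q,b,l)$ with $q$ a shift, $b\in[d]$ and $l\in[t]$. Guesser $o$ chooses $w_o\in\{\pm1\}$, and its target is $\theta_o(Y):=\theta_{v^q(Y),b,l}$.

The second state is $(o,\sigma)$, where $\sigma\in\{\pm1\}$, with probability
$$\frac{1+\gamma\,\sigma\,w_o\,\theta_o(Y)}{2R}.$$
In this state, guesser $o$ receives reward $\sigma$. All unspecified rewards and costs are zero. Guesser $o$ therefore has value $(\gamma/R)\,\mathbb E[w_o\theta_o(Y)]$.

The input of block $j$ is the $j$-th coordinate of
$$F=\frac1M\sum_{q}\mathrm{dec}\Big(\Big(\prod_{l\in[t]}w_{q,b,l}\Big)_{b\in[d]}\Big).$$

The game has $k(2L+2)+R$ players, $2R+1$ states, and at most $4LQ+2$ actions per player. These sizes satisfy the bounds of the theorem. Only the transition kernel depends on $f$ and $\theta$.

**Lemma 3.** *For every choice of shares and every constrained $\epsilon$-CCE, possibly violating the constraints by $\epsilon$, one of the $M$ points $v^q(x)$ is a zero of $f$.*

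*Proof.* Call a shift $q$ *good* if, for every $j$, the number $3nx_j+q/M$ is at distance at least $1/(2M)$ from $\mathbb Z$. Each coordinate excludes at most one shift, so at least $M-k$ shifts are good.

Let $\mathcal E$ be the event $\|Y-x\|_\infty<1/(6Mn)$. On this event, $v^q(Y)=v^q(x)$ for every good $q$. Since $B^{-L}\le\epsilon$, Lemma 2, Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le6kMn\cdot4\cdot20^L\epsilon\le\frac1{32kR}.$$

A guesser $o$ with a good shift can deviate to the constant $\theta_o(x)$, which is correct on $\mathcal E$. Hence
$$\Pr\big(w_o\ne\theta_o(Y)\big)\le\Pr(\mathcal E^c)+\frac{R\epsilon}{2\gamma}.$$
Let $\mathcal E'$ be the event that $\mathcal E$ holds and all guessers with good shifts are correct. Then
$$1-\Pr(\mathcal E')\le2R\Pr(\mathcal E^c)+\frac{R^2\epsilon}{2\gamma}\le\frac1{8k}.$$
On $\mathcal E'$, the $q$-th summand in the definition of $F$ equals $f(v^q(x))$ for every good $q$.

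Suppose that no $v^q(x)$ is a zero of $f$. These points are pairwise within $\ell_\infty$-distance one, so no two of them have opposite values. There are thus at most $k$ distinct values. Some value $\sigma e_j$ occurs at $(M-k)/k=4k-1$ or more good shifts, and $-\sigma e_j$ occurs at none.

On $\mathcal E'$, allowing the other shifts to contribute arbitrarily,
$$\sigma F_j\ge\frac{4k-1-k}{4k^2}\ge\frac1{2k}.$$
Since $|F_j|\le1$, it follows that $\sigma\,\mathbb EF_j\ge\frac1{2k}-\frac2{8k}=\frac1{4k}$.

If $\sigma=1$, then (4) gives $x_j\ge1-24k\epsilon\ge2/3$. Every $v^q(x)$ then has $j$-th coordinate $n$, where boundedness forbids the value $e_j$. If $\sigma=-1$, then (4) gives $x_j\le1/3$. Every $v^q(x)$ then has $j$-th coordinate $1$, where boundedness forbids $-e_j$. Both cases are contradictory. ∎

A lower bound for exact queries does not automatically gain a factor $\gamma^{-2}$ when the queries are noisy. The shares are used to obtain this factor.

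**Lemma 4.** *Let $T=\lfloor1/(8\gamma^2)\rfloor$. Any $K$ adaptively chosen episodes of the game, with random shares, can be simulated exactly with at most $K/T$ queries to $f$, except on an event of probability at most $1/12$.*

*Proof.* Attach to each share $\theta$ a stream of independent signs with mean $\gamma\theta$. To simulate an episode, choose $o$ uniformly, read the next sign from the stream of the share $\theta_o(Y)$, and multiply it by $w_o$. Each episode reads one sign.

Let $\mu_+$ and $\mu_-$ be the laws of the first $T$ signs of a stream when $\theta=1$ and $\theta=-1$. Their Kullback–Leibler divergence is
$$T\gamma\log\frac{1+\gamma}{1-\gamma}\le4T\gamma^2\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So there are probability measures $\nu_0,\nu_+,\nu_-$ with $\mu_\pm=(\nu_0+\nu_\pm)/2$.

Mark each share as *exposed*, independently with probability $1/2$. Draw the first $T$ signs of its stream from $\nu_\theta$ if it is exposed, and from $\nu_0$ otherwise. This gives the correct joint law. Abort if all $t$ shares of some pair $(v,b)$ are exposed. Since $n\le1/\epsilon$, this has probability at most $dn^k2^{-t}\le1/12$.

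If we do not abort, the exposed shares are independent uniform signs, whatever $f$ is. We can therefore generate the first $T$ signs of every stream without any query.

When a stream at $v$ first needs more than $T$ signs, query $f(v)$. Draw the unexposed shares at $v$ uniformly, subject to the prescribed products. This is their correct conditional law, and all streams at $v$ can now be continued. Each query accounts for more than $T$ episodes that read a stream at $v$, so there are at most $K/T$ queries. ∎

*Proof of Theorem 2.* Suppose an algorithm succeeds within $K$ episodes, with probability at least $2/3$, for every $f$ and $\theta$. Simulate it by Lemma 4, compute $x$ from its output, and query the $M$ points $v^q(x)$. By Lemma 3, this finds a zero of $f$ with probability at least $2/3-1/12>1/2$.

Fact 2 gives $K/T+M\ge c_kn^{k-1}$. Since $R=O_k(\log(1/\epsilon))$,
$$T=\Omega_k\big(\epsilon^{-2}\log^{-4}(1/\epsilon)\big),\qquad n=\epsilon^{-1}\,2^{-O_k(\sqrt{\log(1/\epsilon)})}.$$
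Therefore $K\ge T(c_kn^{k-1}-M)\ge\epsilon^{-(k+1)}\,2^{-O_k(\sqrt{\log(1/\epsilon)})}$. ∎

### A.4 Proof of Theorem 3

Let $f:[0,1]^k\to[0,1]^k$ be $\Gamma$-Lipschitz in the norm $\|v\|^2=\frac1k\sum_jv_j^2$, as in Fact 3. In each game below, $m=\Theta(k)$ and an episode is simulated with one query to $f$. It suffices to show that an equilibrium determines a point $x$ with $\|f(x)-x\|\le\epsilon_*$.

**(a)** Take $k$ blocks with $L=1$. Let $Y$ be the vector of their locations $y_1$, clipped to $[0,1]^k$. Use the inputs $F=f(Y)-Y$, and let $x$ be the vector of mean prices.

Put $\xi=1/(2B)+60\epsilon$. Since $|Y_j-x_j|\le1$, Lemma 2 gives $\mathbb E\|Y-x\|\le\sqrt\xi$. With $D=f(x)-x$, we get
$$\|\mathbb EF-D\|\le(1+\Gamma)\sqrt\xi .$$
The function $s\mapsto(1-x_j)s_++x_js_-$ is 1-Lipschitz. It is at least $s^2$ on $[-x_j,1-x_j]$, and this interval contains $D_j$. So (4) gives $D_j^2\le6\epsilon+|\mathbb EF_j-D_j|$. Averaging over $j$,
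$$\|D\|^2\le6\epsilon+(1+\Gamma)\sqrt\xi .$$
This is at most $\epsilon_*^2$ for a large constant $B$ and a small constant $\epsilon$.

**(b)** Rescale the game of part (a), so that its rewards $r_i$ lie in $[1/12,11/12]$. Give each player $i$ an additional bit $b_i\in\{0,1\}$, and replace its reward by $b_i$. The new game has potential $\sum_ib_i$.

For each $i$, add the player-specific cost $(1+b_i-r_i)/2$ with threshold $1/2$. Playing $b_i=0$, together with the test $-1$ in the case of a trader, gives slack at least $1/24$ in all of that player's constraints.

Consider a constrained $\epsilon$-CCE of the new game and its marginal on the old actions. Suppose a feasible coarse deviation in the old game has value $r'$. Combining it with an independent bit of mean $r'$ gives a feasible deviation in the new game. Hence
$$r'\le\mathbb Eb_i+\epsilon\le\mathbb Er_i+\epsilon .$$
The marginal is therefore a constrained $\epsilon$-CCE of the old game, and part (a) applies.

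**(c)** For each $j\in[k]$, introduce two players:

- a *buyer*, who chooses $(Y_j,w_j)\in\{0,1/B,\dots,1\}\times\{0,1\}$ and receives $2\sigma_jw_j-Y_j^2/2$;
- an *auditor*, who chooses $\sigma_j\in\{\pm1\}$ and receives $\sigma_j(f_j(Y)-w_j)$.

The $k$ shared constraints are $\mathbb E[w_j-Y_j]\le0$. By playing $(1,0)$, buyer $j$ repairs constraint $j$ and changes no other cost, so Assumption 1 holds.

Fix a constrained $\epsilon$-CE. Put
$$x=\mathbb EY,\qquad \varphi=f(x),\qquad \Delta_j=\mathbb E|f_j(Y)-\varphi_j|,\qquad \xi=2\epsilon+\frac1{4B^2}.$$
Every number in $[0,1]$ has an unbiased random rounding to the buyer's grid, with variance at most $1/(4B^2)$.

Buyer $j$ can keep its recommended $w_j$ and replace $Y_j$ by a rounding of $x_j$. All expected costs stay the same, so this deviation is feasible. It follows that $\operatorname{Var}(Y_j)\le\xi$, and hence $\frac1k\sum_j\Delta_j\le\Gamma\sqrt\xi$.

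Buyer $j$ can also play a bit of mean $\varphi_j$ together with a rounding of $\varphi_j$. This deviation is feasible as well, and it gives
$$2\,\mathbb E[\sigma_j(\varphi_j-w_j)]+\frac{x_j^2-\varphi_j^2}2\le\frac\xi2 .$$
The auditor's constant deviations change no cost, and they give
$$\mathbb E[\sigma_j(\varphi_j-w_j)]\ge|\varphi_j-\mathbb Ew_j|-2\Delta_j-\epsilon .$$
Combining the two inequalities,
$$2|\varphi_j-\mathbb Ew_j|+\frac{x_j^2-\varphi_j^2}2\le4\Delta_j+2\epsilon+\frac\xi2 .$$

If $\varphi_j<x_j$, the left side is at least $(x_j-\varphi_j)^2/2$. If $\varphi_j\ge x_j$, feasibility gives $\mathbb Ew_j\le x_j$, so the left side is at least $\varphi_j-x_j\ge(\varphi_j-x_j)^2/2$. Averaging over $j$,
$$\|f(x)-x\|^2\le8\Gamma\sqrt\xi+4\epsilon+\xi .$$
This is at most $\epsilon_*^2$ for suitable constants $B$ and $\epsilon$. ∎

## B BACKGROUND RESULTS

**Fact 1** (Song et al., 2022; see also Jin et al., 2021). Consider an unconstrained Markov game with rewards in $[0,1]$. With probability at least $1-\delta$, V-learning outputs an $\epsilon$-CE after $\tilde O(H^6SA^2/\epsilon^2)$ episodes. Its CCE version needs $\tilde O(H^5SA/\epsilon^2)$ episodes. The hidden factors are powers of $\log(mSAH/(\epsilon\delta))$. Each player's updates use only the states and its own actions and rewards. The output is executed with a shared random seed.

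**Fact 2** (Chen and Teng, 2007). Call $f:[n]^k\to\{0,\pm e_1,\dots,\pm e_k\}$ *bounded* if $v+f(v)\in[n]^k$ for all $v$. Call it *direction-preserving* if $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such function has a zero. For each $k\ge2$ there is $c_k>0$ such that, for large $n$, any randomized algorithm that finds a zero of every such $f$ with probability at least $1/2$ makes at least $c_kn^{k-1}$ queries in the worst case. A zero can be verified with one query, so the zero-error and bounded-error formulations agree up to constants.

**Fact 3** (Rubinstein, 2016, Section 4). Let $\|v\|^2=\frac1k\sum_jv_j^2$. There are absolute constants $\Gamma,\epsilon_*>0$ with the following property. Any randomized algorithm that, for every $\Gamma$-Lipschitz $f:[0,1]^k\to[0,1]^k$, finds a point with $\|f(x)-x\|\le\epsilon_*$ with probability at least $2/3$ makes $2^{\Omega(k)}$ queries to $f$ in the worst case.
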